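\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\tmin}{\underline{\theta}}
\newcommand{\tmax}{\bar{\theta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{Region Detection in Markov Random Fields: \\ The Critical Interaction Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many samples of a Gaussian Markov field with an unknown graph are needed to learn the distribution of its coupling parameters and the regions over which this distribution changes. Let the field have $p$ vertices, unit conditional variances and degree at most $d$, and let the neighbors of every vertex lie among about $k$ nearby vertices. Locating the edges takes at least order $\log k$ samples. We prove that the distribution of the couplings takes $\Theta(1+\log_+(k^d/p))$ samples. A bounded number of samples is therefore enough up to the critical range $k\asymp p^{1/d}$, and no further. With a bounded number of samples, the minimax error in recovering a convex polyomino is of order $\min\{1,\sqrt{k^d/p}\}$. The lower bounds follow from a formula for the Hellinger distance between two Poisson cluster processes, which is sharp up to dimension-free constants. For any two fields made of bounded components and observed with a fixed rate of missing vertices, the formula gives the exact trade-off between area and samples, including the constant in front of the logarithm.
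\end{abstract}

\begin{IEEEkeywords}
Markov random fields, Gaussian graphical models, region detection, sample complexity, Poisson cluster processes.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Learning Markov Random Fields}
A Markov random field describes a large system through a graph whose edges carry the direct interactions between its variables. Most of the statistical theory of these models is about finding the edges. For Gaussian fields of bounded degree on $p$ vertices, order $\log p$ independent snapshots are necessary and sufficient for this task \cite{wang,anandkumar,misra}. In applications such as whole-brain imaging, however, snapshots are scarce, the vertices have known positions, and individual edges matter little. What one wants is the distribution of the coupling parameters and the places where it changes.

\subsection{Two Dimensional Change Detection}
Soloveychik and Tarokh \cite{st} proposed to study this as a problem in its own right. Their field lives on a planar grid of cells with $k\asymp p^{2\xi}$ vertices each, where $0<\xi\leqslant 1/2$. The wiring inside a cell is unknown, and the regions are convex polyominoes. They showed that edge recovery still costs order $\log k$ samples, and they designed a region detector for a bounded number of samples. That detector assumes a regular graph with one positive coupling value per region, and it reads this value off the average variance.

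This leaves open the question that motivates the model. When the couplings vary from edge to edge, can their distribution be learned without the edges? More generally, how far can area replace samples?

\subsection{Our Contribution}
We give four results. First, the sample complexity of learning the coupling distribution, over all local graphs of degree at most $d$, is
\begin{equation}
\label{eq:headline}
n^*\asymp 1+\log_+\frac{k^d}{p},
\end{equation}
where $\log_+=\max\{\log,0\}$ (Theorems \ref{th:lower} and \ref{th:est}). It is bounded for $\xi\leqslant\frac{1}{2d}$. For every larger $\xi$ it is of order $\log p$, as for learning the whole graph. The lower bound uses couplings of both signs and of unequal strengths. The exponent $d$ arises as follows. A vertex and its neighbors form a set of at most $d+1$ vertices, and there are $p$ such sets among order $pk^d$ candidates. Few samples cannot reject the false candidates, but can make them cancel on average. The remaining noise has order $\sqrt{pk^d}$.

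Second, we determine the minimax rate of region detection. With a sufficiently large constant number of samples, the optimal fraction of misclassified cells is of order $\min\{1,\sqrt{k^d/p}\}$ (Theorems \ref{th:lower} and \ref{th:region}).

Third, we compute the Hellinger distance between two arbitrary thinned Poisson cluster processes with bounded clusters, up to constants that do not depend on the state space or on the laws of the clusters (Theorem \ref{th:cluster}). This is our main tool. It has no Gaussian or weak dependence assumption.

Fourth, we find the exact threshold for telling apart any two Gaussian fields made of bounded components, when a fixed fraction of the vertices is unobserved (Theorem \ref{th:phase}). With $n\sim\zeta\log k$ samples the critical number of vertices is $k^{1+\gamma(\zeta)+o(1)}$, where $\gamma$ is given by finitely many convex programs. For weak couplings and $n=o(\log k)$ the exponent is always an integer. It equals $m-1$, where $m$ is the smallest order at which the two covariance matrices differ in their principal submatrices. Thus there are infinitely many phase transitions, at $\xi=\frac12,\frac14,\frac16,\dots$

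\subsection{Broken Samples and Permutation Mixtures}
When the wiring of a cell is unknown, its data amount to an unordered set of points in $\mathbb{R}^n$. The closest problem of this kind is the broken sample problem of Bai and Hsing \cite{bai}, whose detection threshold was found by Jiao, Wu and Xu \cite{jiao}. There one tests hidden pairs against independence. Han and Niles-Weed \cite{han} compare permuted independent variables with a product measure. In our problem the hidden groups have any fixed size and both hypotheses are dependent. We also need the exact order of a vanishing distance, because it is accumulated over many cells.

Sections \ref{sec:setup} and \ref{sec:assm} describe the model. Section \ref{sec:lower} contains the lower bounds and the exact thresholds. Sections \ref{sec:est} and \ref{sec:boundary} give the matching estimator and detector, and Section \ref{sec:concl} concludes. The longer proofs are in Appendices \ref{app:cluster}--\ref{app:est}.

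\section{Setup and Notation}
\label{sec:setup}

\subsection{Gaussian Markov Fields}
We observe $n\geqslant1$ independent copies $\mathbf{x}^{(1)},\dots,\mathbf{x}^{(n)}$ of a centered Gaussian vector indexed by $V=[p]$, with covariance $\Sg$ and precision matrix $\J=\Sg^{-1}$. Vertices $i\neq j$ are neighbors if the coupling $\J_{ij}$ is nonzero, and $\mathcal{N}(i)$ is the set of neighbors of $i$. As in \cite{st,anandkumar}, we normalize $\J_{ii}=1$.

The \emph{coupling distribution} of a set $W\subseteq V$ is the measure
\begin{equation}
\nu_W=\frac{1}{|W|}\sum_{i\in W}\sum_{j\in\mathcal{N}(i)}\delta_{\J_{ij}}.
\end{equation}
Its total mass is the mean degree. A \emph{test function} is a $1$-Lipschitz map $h\colon\mathbb{R}\to[-1,1]$. We write $\nu(h)=\int h\,d\nu$ and $\|\nu\|=\sup_h|\nu(h)|$. The choice $h(\theta)=\theta$ on $[-1,1]$ gives the \emph{mean coupling}.

\subsection{Distances and Constants}
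The Hellinger distance is defined by $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $\Hel^2/2\leqslant\TV\leqslant\Hel$, it does not increase under Markov kernels, and its square is subadditive over products. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $p$, $k$ or $n$.

\section{Structural Assumptions}
\label{sec:assm}

\subsection{Spatial and Spectral Structure}
The domain is an $\ell\times\ell$ grid of $L=\ell^2$ cells. Each cell holds $k$ vertices, so that $p=kL$. We know which vertices lie in which cell.

\medskip
\noindent\textbf{[A1] Locality.} Every edge lies inside a cell or joins two cells with a common side or corner.

\noindent\textbf{[A2] Bounded Degree.} Every vertex has at most $d$ neighbors.

\noindent\textbf{[A3] Correlation Decay.} Every edge has $0<\tmin\leqslant|\J_{ij}|\leqslant\tmax$, and $d\tmax<1$.

\medskip
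The parameters $d,\tmin,\tmax$ are fixed and known, and the graph and its couplings are otherwise arbitrary. With $\lambda=(1-d\tmax)^{-1}$, the Neumann series and Gershgorin's theorem give
\begin{equation}
\label{eq:spectral}
\max_i\sum_j|\Sg_{ij}|\leqslant\lambda,\qquad \tfrac12\I\preceq\Sg\preceq\lambda\I.
\end{equation}

\subsection{Problem Formulation and Performance Measure}
Let $n^*(\varepsilon)$ be the least $n\geqslant1$ for which some estimator satisfies $\PP[\|\hat\nu-\nu_V\|>\varepsilon]\leqslant1/4$ for all fields obeying [A1]--[A3].

A \emph{convex polyomino} is a set of cells that is connected through sides and meets each row and each column in an interval. In region detection we are given a test function $h$, a level $\tau$ and a margin $\delta>0$. For an unknown convex polyomino $\mathcal{F}$, the cells $U$ satisfy
\begin{equation}
\label{eq:margin}
\nu_U(h)\geqslant\tau+\delta\quad(U\in\mathcal{F}),\qquad \nu_U(h)\leqslant\tau-\delta\quad(U\notin\mathcal{F}).
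\end{equation}
The minimax risk is $\mathcal{R}_n=\inf_{\hat{\mathcal{F}}}\sup\EE|\hat{\mathcal{F}}\triangle\mathcal{F}|/L$. The supremum is over all $\mathcal{F}$ and all fields obeying [A1]--[A3] and (\ref{eq:margin}).

\subsection{Pattern Models}
To obtain exact thresholds, we also consider two known local structures with unknown wiring.

\begin{definition}
A \emph{pattern} of size $s$ is a random positive definite $s\times s$ matrix with finitely many values. Its \emph{$j$-deck} is the law of its principal submatrix on a uniformly random ordered set of $j$ indices.
\end{definition}

A cell \emph{follows} a pattern if it consists of a Poisson number, with mean $k/s$, of independent groups of $s$ vertices. The covariance matrix of each group is drawn from the pattern and is the same in all snapshots. Each vertex is observed independently with a fixed probability $q\in(0,1)$, and the observed vertices are labeled in a uniformly random order. Different cells are independent.

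\section{Lower Sample Complexity Bounds}
\label{sec:lower}

\subsection{The Main Result}

\begin{theorem}[Necessary Sample Complexity]
\label{th:lower}
Let $d\geqslant2$ and $0<d\tmax<1$. There are positive constants $\theta_0,\delta_0,k_0,c,C$, depending only on $d$ and $\tmax$, such that the following hold whenever $\tmin\leqslant\theta_0$ and $k\geqslant k_0$.
\begin{enumerate}
\item For every $\varepsilon<\delta_0$, we have $n^*(\varepsilon)\geqslant c\,(1+\log_+(k^d/p))$.
\item Let (\ref{eq:margin}) refer to the mean coupling, with $\tau=0$ and $\delta\leqslant\delta_0$. If $\ell\geqslant2$ and $n\leqslant c\log k$, then
\begin{equation}
\mathcal{R}_n\geqslant c\min\left\{1,\;e^{-Cn}\sqrt{k^d/p}\right\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Beyond the critical range, therefore, a bounded number of samples cannot even reveal the sign of the mean coupling.

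\begin{rem}
\label{rem:diag}
The threshold $k\asymp p^{1/d}$ relies on the diagonal of $\J$ being known. Without this normalization, for every $m\geqslant 3$ there is an accuracy at which order $\log_+(k^{m-1}/p)$ samples are needed, already for well-conditioned fields on disjoint paths. See the end of Appendix \ref{app:lower}.
\end{rem}

\subsection{The Information in a Cell}
\label{sec:cluster}
Let $\mathcal{X}$ be a standard Borel space with a $\sigma$-finite measure. In our application $\mathcal{X}=\mathbb{R}^n$, and a point is the record of one vertex. We write $A,B$ for finite tuples of points, $B\subseteq A$ for a subtuple, and $A\cup B$ for concatenation. All functions of tuples are symmetric. The integral $\int dA$ is the sum over $j\geqslant0$ of $1/j!$ times the integral over $\mathcal{X}^j$.

A \emph{cluster intensity} is an integrable function $\mu\geqslant0$ supported on $1\leqslant|A|\leqslant s$. Draw a Poisson process of tuples with intensity $\mu(A)\,dA$, pool their points, and forget the grouping. Let $P_\mu$ be the law of the resulting multiset. Its factorial cumulant and moment densities \cite{daley} are
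\begin{equation}
\kappa(A)=\int\mu(A\cup B)\,dB,\qquad \alpha(A)=\sum_{\pi}\prod_{B\in\pi}\kappa(B),
\end{equation}
where $\pi$ runs over the partitions of $A$. We set $\kappa(\emptyset)=0$ and $\alpha(\emptyset)=1$.

We call $\mu$ \emph{$\epsilon$-hereditary} if $\mu\geqslant\epsilon\kappa$. Independent thinning always produces this property. Indeed, keeping each point with probability $q$ replaces $\mu(A)$ by $q^{|A|}\int(1-q)^{|B|}\mu(A\cup B)\,dB$ and $\kappa(A)$ by $q^{|A|}\kappa(A)$, so we may take $\epsilon=(1-q)^s$.

Given two cluster intensities, put $\mu_t=(1-t)\mu_0+t\mu_1$, and define $P_t,\kappa_t,\alpha_t$ accordingly. With $0/0=0$, let
\begin{equation}
\Delta=\kappa_1-\kappa_0,\qquad \bar\alpha=\alpha_{1/2},\qquad \Xi=\int\frac{\Delta(A)^2}{\bar\alpha(A)}\,dA.
\end{equation}

\begin{theorem}[Hellinger Distance between Cluster Processes]
\label{th:cluster}
The following hold with constants depending only on $s$ and, in item 1, on $\epsilon$.
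\begin{enumerate}
\item If $\mu_0$ and $\mu_1$ are $\epsilon$-hereditary, then
\begin{equation}
\label{eq:formula}
c\min\{1,\Xi\}\leqslant\Hel^2(P_0,P_1)\leqslant C\min\{1,\Xi\}.
\end{equation}
\item Along any sequence of pairs with $s$ fixed and $\Xi\to\infty$, we have $\TV(P_0,P_1)\to1$.
\item If $\mu_0(x),\mu_1(x)\geqslant\mu^\circ(x)\geqslant0$ for all single points $x$, then
\begin{equation}
\Hel^2(P_0,P_1)\leqslant C\int\frac{\Delta(A)^2}{\prod_{x\in A}\mu^\circ(x)}\,dA.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:cluster}.
\end{proof}

Some assumption is needed in item 1. Let $\mathcal{X}$ be one point. Under $\mu_0$, let clusters of sizes $2$ and $4$ have mean numbers $6k$ and $k$. Under $\mu_1$, let clusters of sizes $1$ and $3$ each have mean number $4k$. Then $\Xi=O(k^{-2})$, but the parity of the number of points keeps $\Hel$ away from zero.

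\subsection{Exact Thresholds}
Fix two patterns of size $s$ with different $s$-decks. Let $\mathcal{E}_j$ be the set of matrices to which their $j$-decks give different probabilities, and let $m$ be the least $j$ with $\mathcal{E}_j\neq\emptyset$.

A tuple of $j$ observed vertices may come from several groups. An \emph{explanation} of order $j$ is a pair $(l,\R)$, where $\R$ is block diagonal with respect to a partition of $[j]$ into $l$ sets, and each block occurs in a deck of one of the patterns. For $j\times j$ matrices put $D(\Sm\|\C)=\frac12[\Tr(\C^{-1}\Sm)-j-\log\det(\C^{-1}\Sm)]$, and define
\begin{equation}
\label{eq:gamma}
\gamma(\zeta)=\min_{m\leqslant j\leqslant s}\;\min_{\C\in\mathcal{E}_j}\;\inf_{\Sm\succ0}\;\max_{(l,\R)}\big\{l-2+2\zeta D(\Sm\|\C)-\zeta D(\Sm\|\R)\big\}.
\end{equation}
The expression in braces is an affine function of $\Sm$ minus $\frac\zeta2\log\det\Sm$, so each infimum is a convex program.

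\begin{theorem}[Trade-off between Area and Samples]
\label{th:phase}
Suppose that $L$ cells all follow the same one of the two patterns, and let $\Xi$ refer to a single cell. The least sum of the two error probabilities of a test between the patterns tends to $0$ if $L\Xi\to\infty$, and to $1$ if $L\Xi\to0$. Moreover:
\begin{enumerate}
\item Let $v$ be the largest variance in the two patterns, and suppose that all their values satisfy $\Sg\prec2v\I$. Then, for all $k,n\geqslant1$,
\begin{equation}
c\,k^{2-m}\leqslant\Xi\leqslant e^{Cn}k^{2-m}.
\end{equation}
\item For arbitrary patterns, if $k\to\infty$ and $n/\log k\to\zeta\in(0,\infty)$, then $\Xi=k^{-\gamma(\zeta)+o(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:phase}.
\end{proof}

The condition in item 1 holds under [A2]--[A3] when $d\tmax<1/2$. In that case one snapshot separates the patterns as soon as $p\gg k^{m-1}$, and $o(\log k)$ snapshots do not lower the exponent. The construction in Appendix \ref{app:lower} shows that every $m\geqslant2$ occurs.

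\subsection{Related Works}
Consistent inference from one snapshot is known for stationary fields and for other families of low complexity \cite{st2,arias,dagan}. Our class has order $p\log k$ bits of unknown wiring. Inference on graph properties is studied in \cite{neykov}, and the proportion of edges is estimated from edgewise tests in \cite{das}. We know of no earlier result that learns the coupling distribution of a general graph from $o(\log k)$ samples, or that identifies a critical range.

Several ingredients come from other work. Forming unbiased products from distinct samples is familiar from the estimation of covariance functionals \cite{fan,kong}, and recognizing a neighborhood by a conditional variance is used in \cite{misra}. Poissonization with moment matching is a standard route to lower bounds \cite{valiant}. Our hard instance adapts the even and odd textures of \cite{julesz}. For $s=1$, (\ref{eq:formula}) follows from the classical Hellinger formula for Poisson processes \cite{liese}. For larger $s$ that formula describes an observer who sees the grouping, and it misses the decay in $k$. Our proof uses the variance identity of Last and Penrose \cite{last}. The step from local tests to boundaries follows the methods of \cite{korostelev}.

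\section{Parameter Estimation}
\label{sec:est}

\subsection{Recognizing Neighborhoods}
Let $W$ be the vertex set of a union of cells, and let $1\leqslant r\leqslant d$. A \emph{candidate} is a tuple $\ii=(i_0,\dots,i_r)$, possibly with repetitions, such that $i_0\in W$ and the other indices lie in the cell of $i_0$ or in the cells touching it. A candidate is a \emph{star} if $i_1,\dots,i_r$ list the neighbors of $i_0$, each once. By [A1], a vertex of $W$ of degree $r$ gives $r!$ stars. Write $\Sg_\ii=(\Sg_{i_ai_b})_{a,b=0}^r$.

Let $\mathcal{S}_r$ be the compact set of symmetric $(r+1)\times(r+1)$ matrices $\C$ with
\begin{equation}
\tfrac12\I\preceq\C\preceq\lambda\I,\qquad(\C^{-1})_{00}=1,\qquad|(\C^{-1})_{0a}|\geqslant\tmin\quad(1\leqslant a\leqslant r).
\end{equation}
By compactness there is $\omega>0$ such that every symmetric $\C$ within distance $2\omega$ of $\mathcal{S}_r$ is positive definite, has $(\C^{-1})_{00}>1-\tmin^2/2$, and has no zero in row $0$ of $\C^{-1}$.

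\begin{lemma}
\label{lem:star}
If $\ii$ is a star, then $\Sg_\ii\in\mathcal{S}_r$ and $(\Sg_\ii^{-1})_{0a}=\J_{i_0i_a}$. Otherwise, $\Sg_\ii$ is at distance more than $2\omega$ from $\mathcal{S}_r$.
\end{lemma}
\begin{proof}
If an index is repeated, then $\Sg_\ii$ is singular. Otherwise let $A$ be the set of indices and $B=V\setminus A$. The Schur complement formula gives $\Sg_\ii^{-1}=\J_A-\J_{AB}\J_B^{-1}\J_{BA}$. If $i_0$ has a neighbor in $B$, then $\J_B\preceq2\I$ implies $(\Sg_\ii^{-1})_{00}\leqslant1-\tmin^2/2$. If it has none, then row $0$ of $\Sg_\ii^{-1}$ equals that of $\J_A$. This row contains a zero unless $\ii$ is a star. The spectral bounds follow from (\ref{eq:spectral}).
\end{proof}

\subsection{Coupling Parameter Estimation}
With few samples, a test based on Lemma \ref{lem:star} accepts far more false candidates than stars. We cancel them with signed weights. Define
\begin{equation}
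T(\C)=\sum_{\mathcal{T}}\prod_{ab\in\mathcal{T}}\C_{ab}^2,
\end{equation}
where $\mathcal{T}$ runs over the trees on $\{0,\dots,r\}$. If $T(\C)=0$, then $\C$ is block diagonal for some nontrivial partition. Hence $T\geqslant c$ within distance $2\omega$ of $\mathcal{S}_r$. On the other hand, summing from the leaves of each tree and using (\ref{eq:spectral}) gives
\begin{equation}
\label{eq:Tsum}
\sum_\ii T(\Sg_\ii)\leqslant C|W|,
\end{equation}
although there are order $|W|k^r$ candidates.

Let $n\geqslant4d$, and let $\widehat\Sg$ be the sample covariance of the first $\lfloor n/2\rfloor$ snapshots. From the others, form $\lfloor n/(4d)\rfloor$ disjoint batches of size $2d$. Each monomial of $T$ has $2r$ factors. Replace its $e$-th factor $\C_{ab}$ by $x_{i_a}x_{i_b}$, evaluated on the $e$-th snapshot of a batch. Averaging over the batches gives an unbiased estimate $\widetilde T_\ii$ of $T(\Sg_\ii)$ that is independent of $\widehat\Sg$.

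For a test function $h$, put
\begin{equation}
G(\C)=\frac{1}{r!\,T(\C)}\sum_{a=1}^rh\big((\C^{-1})_{0a}\big)
\end{equation}
if $\C$ is within distance $\omega$ of $\mathcal{S}_r$, and $G(\C)=0$ otherwise. The estimator is
\begin{equation}
\label{eq:estimator}
\hat\nu_W(h)=\frac1{|W|}\sum_{r=1}^d\sum_\ii G(\widehat\Sg_\ii)\,\widetilde T_\ii.
\end{equation}

\begin{lemma}
\label{lem:est}
Under [A1]--[A3], for $n\geqslant4d$ and with constants depending only on $d,\tmin,\tmax$,
\begin{equation}
\EE\big|\hat\nu_W(h)-\nu_W(h)\big|\leqslant\frac{C}{\sqrt n}\left(1+e^{-cn}\sqrt{k^d/|W|}\right).
\end{equation}
\end{lemma}

\begin{theorem}[Sufficient Sample Complexity]
\label{th:est}
For every $\varepsilon>0$ there is $C=C(\varepsilon,d,\tmin,\tmax)$ such that $n^*(\varepsilon)\leqslant C\,(1+\log_+(k^d/p))$ for all $p$ and $k$.
\end{theorem}
\begin{proof}
The lemma and the theorem are proved in Appendix \ref{app:est}.
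\end{proof}

Together with Theorem \ref{th:lower}, this establishes (\ref{eq:headline}).

\section{Boundary Detection}
\label{sec:boundary}
Given an integer $1\leqslant b\leqslant\ell$, cut each side of the grid into $M=\lfloor\ell/b\rfloor$ intervals with lengths in $[b,2b]$. This produces $M^2$ rectangular \emph{blocks}. The detector has two steps.

\noindent\textbf{Step 1.} Label a block $W$ as inside if $\hat\nu_W(h)>\tau$, and as outside otherwise. In the pattern model, use the likelihood ratio test on the block instead.

\noindent\textbf{Step 2.} Among the convex polyominoes made of whole blocks, return one that disagrees with the fewest labels.

\begin{theorem}[Minimax Rate of Region Detection]
\label{th:region}
For a suitable $b$, the detector attains the following bounds.
\begin{enumerate}
\item Under [A1]--[A3] and (\ref{eq:margin}), there is $n_0=n_0(\delta,d,\tmin,\tmax)$ such that for $n\geqslant n_0$,
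\begin{equation}
\mathcal{R}_n\leqslant C\left(e^{-cn}\sqrt{k^d/p}+\sqrt{k/p}\right).
\end{equation}
\item Let the cells in $\mathcal{F}$ follow one pattern and the remaining cells another. If $\ell\geqslant2$ and $\Xi\leqslant c$, then the minimax risk is of order $\min\{1,(L\Xi)^{-1/2}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:est}.
\end{proof}

In the setting of item 2 of Theorem \ref{th:lower}, fix $n\geqslant n_0$ and let $k\asymp p^{2\xi}$ with $0<\xi<1/2$. The two theorems give
\begin{equation}
\mathcal{R}_n\asymp\min\{1,\;p^{\,d\xi-1/2}\}.
\end{equation}
So a bounded number of samples recovers the region consistently if and only if $\xi<\frac1{2d}$.

\section{Conclusion}
\label{sec:concl}
We have determined how far area can replace samples in a Gaussian Markov field with unknown local wiring. The coupling distribution, and the regions it defines, can be learned from a bounded number of snapshots up to the interaction range $p^{1/d}$. Beyond this range the cost grows like $\log(k^d/p)$. This threshold is one of an infinite family, all governed by the functional $\Xi$.

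Three questions remain. We have not optimized the dependence of the constants on $d$ and $\tmin$. Our lower bound uses couplings of both signs, and the critical range for couplings of one sign may be larger. Finally, while the minimax results cover all local graphs, the exact exponent (\ref{eq:gamma}) is proved only for fields with bounded components.

\appendices

\section{Hellinger Distance between Cluster Processes}
\label{app:cluster}
For functions of tuples, define $(u*v)(A)=\sum_{B\subseteq A}u(B)v(A\setminus B)$. If $u(\emptyset)=0$, define $e^{*u}(A)=\sum_\pi\prod_{B\in\pi}u(B)$, with $e^{*u}(\emptyset)=1$. Then $e^{*(u+v)}=e^{*u}*e^{*v}$. Counting subtuples and partitions gives
\begin{align}
\int w\,(u*v)&=\iint w(A\cup B)\,u(A)v(B)\,dA\,dB,\label{eq:conv}\\
\int w\,e^{*u}&=\sum_{l\geqslant0}\frac1{l!}\int w(A_1\cup\dots\cup A_l)\prod_{i=1}^lu(A_i)\,dA_i.\label{eq:exp}
\end{align}
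Thus $\alpha=e^{*\kappa}$, and $P_\mu$ has density $e^{-\int\mu}e^{*\mu}$. If $\eta\sim P_\mu$, then $\EE\sum_{B\subseteq\eta}w(B)=\int w\alpha$. This is the defining property of the factorial moment density, and it follows by sorting the points of $B$ according to their clusters.

For $w\geqslant0$ with $w(\emptyset)=0$, identity (\ref{eq:conv}) gives
\begin{equation}
\label{eq:sub}
\int\mu(A)\sum_{B\subseteq A}w(B)\,dA=\int\kappa w,\qquad\int\kappa(A)\sum_{B\subseteq A}w(B)\,dA\leqslant2^s\int\kappa w.
\end{equation}
The inequality holds because $\int\kappa(B\cup B')\,dB'=\int2^{|B'|}\mu(B\cup B')\,dB'\leqslant2^s\kappa(B)$. Finally, since $\kappa\geqslant0$,
\begin{equation}
\label{eq:super}
\alpha\geqslant\kappa,\qquad\alpha(A\cup B)\geqslant\alpha(A)\alpha(B).
\end{equation}

Let $f$ be a function of multisets, bounded by a polynomial in the number of points. Its \emph{kernel} under $P_\mu$ is the function $\phi$ determined by
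\begin{equation}
\label{eq:kernel}
\EE f(\eta\cup A)=\sum_{B\subseteq A}\phi(B),\qquad\eta\sim P_\mu.
\end{equation}
In particular, $\phi(\emptyset)=\EE f$. We write $\int'$ for the integral over $1\leqslant|A|\leqslant s$.

\begin{lemma}
\label{lem:var}
\begin{enumerate}
\item If $\phi(A)=0$ for $|A|>s$, then $\Var f\leqslant C(s)\int'\alpha\phi^2$.
\item Let $\kappa^\circ,\alpha^\circ$ belong to a cluster intensity $\mu^\circ$, and suppose that $\mu\geqslant\epsilon\kappa^\circ$. Then $\int'\alpha^\circ\phi^2\leqslant C(s,\epsilon)\Var f$.
\end{enumerate}
\end{lemma}
\begin{proof}
We regard $f$ as a square integrable function of the Poisson process of clusters. The Fock space identity \cite[Theorem 1.1]{last} states that
\begin{equation}
\label{eq:fock}
\Var f=\sum_{l\geqslant1}\frac1{l!}\int\psi(A_1,\dots,A_l)^2\prod_{i=1}^l\mu(A_i)\,dA_i,
\end{equation}
where $\psi(A_1,\dots,A_l)=\sum_{I\subseteq[l]}(-1)^{l-|I|}\,\EE f(\eta\cup\bigcup_{i\in I}A_i)$. By (\ref{eq:kernel}) and inclusion--exclusion,
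\begin{align}
\psi(A_1,\dots,A_l)&=\sum_{\emptyset\neq B_i\subseteq A_i}\phi(B_1\cup\dots\cup B_l),\label{eq:psi}\\
\phi(A_1\cup\dots\cup A_l)&=\sum_{\emptyset\neq B_i\subseteq A_i}(-1)^{\sum_i|A_i\setminus B_i|}\,\psi(B_1,\dots,B_l)\label{eq:phi}
\end{align}
for nonempty $A_i$. When all $|A_i|\leqslant s$, each sum has at most $2^{sl}$ terms.

In item 1, the terms of (\ref{eq:fock}) with $l>s$ vanish. Apply the Cauchy--Schwarz inequality to (\ref{eq:psi}), then the identity in (\ref{eq:sub}) in each variable, and then (\ref{eq:exp}). This gives $\Var f\leqslant2^{s^2}\int'\alpha\phi^2$.

In item 2, expand $\int'\alpha^\circ\phi^2$ by (\ref{eq:exp}), where only $1\leqslant l\leqslant s$ contribute. Apply the Cauchy--Schwarz inequality to (\ref{eq:phi}), and then the inequality in (\ref{eq:sub}) in each variable. This gives
\begin{equation*}
\int'\alpha^\circ\phi^2\leqslant\sum_{l=1}^s\frac{4^{sl}}{l!}\int\psi(B_1,\dots,B_l)^2\prod_{i=1}^l\kappa^\circ(B_i)\,dB_i.
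\end{equation*}
Now use $\kappa^\circ\leqslant\mu/\epsilon$ and (\ref{eq:fock}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cluster}]
\emph{Step 1: a bound on the Fisher information.} Let $g_t$ be the density of $P_t$ and let $\dot\mu=\mu_1-\mu_0$. Pointwise, $\dot g_t=g_t*\dot\mu-(\int\dot\mu)g_t$. For bounded $f$ with kernel $\phi_t$ under $P_t$, we obtain from (\ref{eq:conv}) and (\ref{eq:kernel}) that
\begin{equation*}
\int f\dot g_t=\int\dot\mu(A)\big[\EE_tf(\eta\cup A)-\EE_tf(\eta)\big]\,dA=\int'\Delta\phi_t.
\end{equation*}
Suppose that $\mu_t\geqslant\epsilon\kappa_t^\circ$ for some cluster intensities $\mu_t^\circ$. The Cauchy--Schwarz inequality and Lemma \ref{lem:var} give
\begin{equation*}
\Big(\int f\dot g_t\Big)^2\leqslant C\Big(\int\frac{\Delta^2}{\alpha_t^\circ}\Big)\int f^2g_t.
\end{equation*}
Taking for $f$ the truncations of $\dot g_t/g_t$, we get $\int\dot g_t^2/g_t\leqslant C\int\Delta^2/\alpha_t^\circ$. The zero set of $g_t$ is the same for all $t\in(0,1)$. So $\sqrt{g_t}$ is smooth in $t$ on $(0,1)$ and continuous on $[0,1]$, and Minkowski's inequality yields
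\begin{equation}
\label{eq:path}
\Hel(P_0,P_1)\leqslant C\int_0^1\Big(\int\frac{\Delta^2}{\alpha_t^\circ}\Big)^{1/2}dt.
\end{equation}
Taking $\mu_t^\circ=\mu^\circ$, supported on single points, proves item 3.

\emph{Step 2: the upper bound in item 1.} Each $\mu_t$ is $\epsilon$-hereditary, so (\ref{eq:path}) holds with $\alpha_t^\circ=\alpha_t$. We must compare $\alpha_t$ with $\bar\alpha$. Put $\bar\kappa=\kappa_{1/2}$, so that $|\Delta|\leqslant2\bar\kappa\leqslant2\bar\alpha$. Call $B$ \emph{marked} if $|\Delta(B)|>a\bar\alpha(B)$, where $a=a(s)\in(0,1)$ is chosen next.

Suppose that $|A|\leqslant s$ and that no subtuple of $A$ is marked. Expand $\alpha_t=\bar\alpha*e^{*(t-1/2)\Delta}$ at $A$. One term equals $\bar\alpha(A)$. By (\ref{eq:super}), each of the other terms has modulus at most $a\bar\alpha(A)$, and their number is bounded in terms of $s$. For small $a$ we get $\alpha_t(A)\geqslant\bar\alpha(A)/2$. These tuples contribute at most $2\Xi$ to $\int\Delta^2/\alpha_t$.

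On the remaining tuples we use $\alpha_t\geqslant\kappa_t\geqslant2\min\{t,1-t\}\bar\kappa$, which gives
\begin{equation*}
\Delta^2/\alpha_t\leqslant2\bar\kappa/\min\{t,1-t\}.
\end{equation*}
By (\ref{eq:sub}), the integral of $\bar\kappa$ over these tuples is at most
\begin{equation*}
2^s\int_{\text{marked}}\bar\kappa\leqslant2^s\int_{\text{marked}}\bar\alpha\leqslant2^sa^{-2}\,\Xi.
\end{equation*}
Altogether, $\int\Delta^2/\alpha_t\leqslant C\Xi/\min\{t,1-t\}$. The square root of this bound is integrable in $t$, so $\Hel^2\leqslant C\Xi$. Also $\Hel^2\leqslant2$.

\emph{Step 3: a test statistic.} Let $\Xi_j$ be the part of $\Xi$ coming from $|A|=j$. Fix $j$ and put $z=\sum_{i<j}\Xi_i$. Let $w=\Delta/\bar\alpha$ on tuples of length $j$, and $w=0$ elsewhere. Define
\begin{equation*}
u(B)=\int w(B\cup B')\,e^{*(-\kappa_0)}(B')\,dB',\qquad f(\eta)=\sum_{B\subseteq\eta}u(B).
\end{equation*}
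The function $u$ is bounded and vanishes for $|B|>j$, so $f$ has polynomial growth. By (\ref{eq:conv}), its kernel under $P_t$ is
\begin{equation}
\label{eq:wick}
\phi_t(B)=\int u(B\cup B')\,\alpha_t(B')\,dB'=\int w(B\cup B')\,e^{*t\Delta}(B')\,dB'.
\end{equation}
In particular, $\phi_0=w$ and $\EE_0f=0$.

Apply the Cauchy--Schwarz inequality to the sum over partitions defining $e^{*\Delta}$, and then use (\ref{eq:super}) and (\ref{eq:exp}). In both of the following integrals, only blocks of length less than $j$ occur, so
\begin{equation}
\label{eq:beta}
\int_{|B|<j}\frac{(e^{*\Delta})^2}{\bar\alpha}\leqslant Ce^z,\qquad\int_{|B|=j}\frac{(e^{*\Delta}-\Delta)^2}{\bar\alpha}\leqslant C(e^z-1-z)\leqslant Cz^2e^z.
\end{equation}
Since $\int w\Delta=\int w^2\bar\alpha=\Xi_j$, formula (\ref{eq:wick}) at $B=\emptyset$ gives
\begin{equation}
\label{eq:mean}
\EE_1f\geqslant\Xi_j-Cze^{z/2}\sqrt{\Xi_j}.
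\end{equation}
For $B\neq\emptyset$, (\ref{eq:wick}) and (\ref{eq:beta}) give $\phi_1(B)^2\leqslant Ce^z\int w(B\cup B')^2\bar\alpha(B')\,dB'$. Multiply by $\bar\alpha(B)$, integrate, and use (\ref{eq:super}) and (\ref{eq:conv}). This gives $\int'\bar\alpha\phi_1^2\leqslant Ce^z\Xi_j$. On tuples of length at most $s$ we have $\alpha_0,\alpha_1\leqslant2^s\bar\alpha$. Hence Lemma \ref{lem:var} yields
\begin{equation}
\label{eq:variance}
\Var_0f+\Var_1f\leqslant Ce^z\,\Xi_j.
\end{equation}

\emph{Step 4: the lower bound in item 1.} We may assume $y=\min\{1,\Xi\}>0$. Fix a small $\beta=\beta(s)\leqslant1/2$, and let $j$ be the first index with $\Xi_j\geqslant\beta^{s+1-j}y$. It exists, because otherwise $\Xi<y$. Then $z\leqslant1$ and $z\leqslant2\beta\Xi_j$, so $z\leqslant\sqrt{2\beta\Xi_j}$. For small $\beta$, (\ref{eq:mean}) shows that $\Gamma=\EE_1f-\EE_0f\geqslant\Xi_j/2$. Write
\begin{equation*}
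\Gamma=\int(f-\Gamma/2)(\sqrt{g_1}+\sqrt{g_0})(\sqrt{g_1}-\sqrt{g_0}).
\end{equation*}
The Cauchy--Schwarz inequality gives $\Gamma^2\leqslant\Hel^2\,(2\Var_0f+2\Var_1f+\Gamma^2)$. With (\ref{eq:variance}), this implies $\Hel^2\geqslant c\min\{1,\Xi_j\}\geqslant cy$.

\emph{Step 5: item 2.} Every subsequence has a further subsequence along which, for some fixed $j$, we have $\Xi_j\to\infty$ while $z$ stays bounded. Along it, the means of $f$ differ by at least $(1-o(1))\Xi_j$ and both variances are $O(\Xi_j)$. Chebyshev's inequality gives $\TV\to1$.
\end{proof}

\section{Information-Theoretic Lower Bounds}
\label{app:lower}

\begin{lemma}
\label{lem:assouad}
Let the data of different cells be independent, with law $Q_1$ in $\mathcal{F}$ and $Q_0$ outside. Suppose that $\ell\geqslant2$ and $\Hel(Q_0,Q_1)\leqslant H\leqslant1/2$. Then the minimax risk over convex polyominoes is at least $c\min\{1,(\ell H)^{-1}\}$.
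\end{lemma}
\begin{proof}
Let $b=\min\{\lfloor1/(2H)\rfloor,\lfloor\ell/2\rfloor\}$ and $M=\lfloor\ell/b\rfloor\geqslant2$. Take an $M\times M$ array of squares of side $b$, indexed by $(i,j)\in[M]^2$. Let $\mathcal{F}$ contain all squares with $i+j\leqslant M$, and contain each square with $i+j=M+1$ independently with probability $1/2$. Every outcome is a Young diagram, hence a convex polyomino.

The two possible laws of a square are at total variation distance at most $bH\leqslant1/2$. So any estimator misclassifies each cell of the $M$ random squares with probability at least $1/4$. The risk is at least $Mb^2/(4\ell^2)\geqslant b/(8\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{The patterns.} For $\sigma\in\{\pm1\}^d$, let $\R_\sigma$ be the symmetric tridiagonal matrix on $\{0,\dots,d\}$ with unit diagonal and with $\rho\sigma_a$ in position $(a-1,a)$. Write $\R_+$ when all signs are positive. The matrix $\R_\sigma$ is the conjugate of $\R_+$ by the diagonal matrix with entries $\sigma_1\cdots\sigma_a$. Hence the diagonal part $\mathbf{K}$ of $\R_\sigma^{-1}$ does not depend on $\sigma$. Put $\Sg_\sigma=\mathbf{K}^{1/2}\R_\sigma\mathbf{K}^{1/2}$. Its inverse $\J_\sigma$ has unit diagonal, and for $a<b$,
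\begin{equation}
\label{eq:signs}
(\J_\sigma)_{ab}=\sigma_{a+1}\cdots\sigma_b\,(\J_+)_{ab},\qquad(\J_+)_{ab}=(-\rho)^{b-a}(1+O(\rho^2)).
\end{equation}
The last estimate follows from the Neumann series. Fix $\rho>0$ so small that these entries are nonzero and at most $\tmax$ in modulus, and that $\Sg_\sigma\preceq\frac32\I$. Let $\theta_0$ be the smallest of the moduli. Each $\J_\sigma$ is then an admissible field on a clique of $d+1$ vertices.

Draw $\sigma$ uniformly subject to a prescribed value of $\sigma_1\cdots\sigma_d$. The two values give two patterns. Under both, any $d-1$ of the signs are independent and uniform. This has two consequences.

First, a proper principal submatrix of $\Sg_\sigma$ involves at most $d-1$ signs, so the $j$-decks agree for all $j\leqslant d$. Second, by (\ref{eq:signs}), every coupling has mean zero except the one in position $(0,d)$. That coupling equals $\vartheta=|(\J_+)_{0d}|$ under one pattern, which we call pattern $1$, and $-\vartheta$ under pattern $0$. In particular, $m=d+1$.

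\emph{One cell.} For $i\in\{0,1\}$, take a Poisson number of cliques from pattern $i$, with mean $k/(4(d+1))$. Add an independent Poisson number of isolated vertices, with mean $k/4$. All vertices are observed. Their records form a cluster process $P_i$ on $\mathbb{R}^n$.

Write $N_\C$ for the joint density of $n$ snapshots with covariance $\C$. The function $\Delta$ vanishes unless $|A|=d+1$. There it is bounded by $Ck\sum_\C N_\C$, where $\C$ runs over the relabelings of the matrices $\Sg_\sigma$. A Gaussian integral gives
\begin{equation}
\label{eq:chi}
\int N_\C^2/N_\I=\det(2\C-\C^2)^{-n/2},\qquad0\prec\C\prec2\I,
\end{equation}
with respect to Lebesgue measure. Apply item 3 of Theorem \ref{th:cluster}, with $\mu^\circ$ the intensity of the isolated vertices. We obtain $\Hel^2(P_0,P_1)\leqslant e^{Cn}k^2/k^{d+1}$.

Put $\delta_0=\vartheta/(4(d+1))$. The sum of all off-diagonal entries of the precision matrix has mean $\pm2\delta_0k$, and the number of vertices has mean $k/2$. Both are Poisson sums of bounded terms. By the Chernoff bound, with probability at least $1-Ce^{-ck}$ there are at most $k$ vertices, and the sum has the sign of its mean and modulus at least $\delta_0k$.

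For $k\geqslant k_0$, condition on this event, add isolated vertices until there are exactly $k$, and label the vertices uniformly at random. This defines a prior on admissible cells, whose mean coupling is at least $\delta_0$ for $i=1$ and at most $-\delta_0$ for $i=0$. Let $Q_i$ be the law of the data of the cell. Conditioning changes $P_i$ by at most $Ce^{-ck}$ in total variation. Padding and labeling form a Markov kernel that does not depend on $i$. Therefore
\begin{equation}
\label{eq:cell}
\Hel^2(Q_0,Q_1)\leqslant e^{Cn}k^{1-d}.
\end{equation}

\emph{The whole field.} Draw all cells independently from prior $0$, or all from prior $1$. An estimator with accuracy $\varepsilon<\delta_0$ and failure probability at most $1/4$ gives a test whose errors sum to at most $1/2$. Hence
\begin{equation*}
\tfrac14\leqslant\TV^2(Q_0^{\otimes L},Q_1^{\otimes L})\leqslant Le^{Cn}k^{1-d}=e^{Cn}p/k^d.
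\end{equation*}
Together with $n\geqslant1$, this proves item 1.

For item 2, use prior $1$ in $\mathcal{F}$ and prior $0$ outside. If $n\leqslant c\log k$ and $k\geqslant k_0$, the right side of (\ref{eq:cell}) is at most $1/4$. Apply Lemma \ref{lem:assouad} with $\ell^2=p/k$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:diag}]
Consider the Gaussian chain on $[m]$ with covariance $4^{-|a-b|}$, whose spectrum lies in $[3/5,5/3]$. Its restriction to a subset $Z$ is again a chain. Consecutive elements of $Z$ at distance $g$ have coupling $-4^{-g}/(1-4^{-2g})$.

Replace the cliques above by such restrictions, with $Z$ uniform among the even subsets or among the odd subsets, and with mean number $k/(4m)$. Any $m-1$ membership indicators are independent and uniform in both cases. So $\Delta$ vanishes on tuples of length less than $m$, and (\ref{eq:cell}) holds with $k^{2-m}$ in place of $k^{1-d}$. For the same reason, every edge other than $\{1,m\}$ has the same probability in both cases. The edge $\{1,m\}$ occurs only when $Z=\{1,m\}$, which is even. Hence some test function separates the two expected coupling distributions by a constant depending on $m$. The proof of item 1 applies with this function in place of the mean coupling.
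\end{proof}

\section{Exact Thresholds for Patterns}
\label{app:phase}

\begin{proof}[Proof of Theorem \ref{th:phase}]
Since the labels are uniformly random, the multiset of records is sufficient for the data of a cell. It is a thinned cluster process, so Theorem \ref{th:cluster} applies. If $L\Xi\to0$, subadditivity gives $\TV\to0$. For the other direction, include the index of its cell in each point. This turns the $L$ cells into one cluster process whose functional equals $L\Xi$, and item 2 of Theorem \ref{th:cluster} applies.

On tuples of length $j$, the cumulant density of a pattern with $j$-deck $\mathsf{D}_j$ is
\begin{equation*}
\kappa=\frac ks\,\frac{s!}{(s-j)!}\,q^j\sum_\C\mathsf{D}_j(\C)\,N_\C.
\end{equation*}
Therefore, with nonzero coefficients $a_\C$ and implied constants that do not depend on $k$ or $n$,
\begin{equation}
\label{eq:shapes}
\Delta=k\sum_{\C\in\mathcal{E}_j}a_\C N_\C,\qquad\bar\alpha\asymp\max_{(l,\R)}k^lN_\R.
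\end{equation}

\emph{Item 1.} The pair $(j,v\I)$ is an explanation. By (\ref{eq:shapes}) and (\ref{eq:chi}), after rescaling by $v$, we get $\Xi_j\leqslant e^{Cn}k^{2-j}$. Also $\Xi_j=0$ for $j<m$, which proves the upper bound.

For the lower bound, the Cauchy--Schwarz inequality gives
\begin{equation*}
\Xi_m\geqslant\Big(\int_{|A|=m}|\Delta|\Big)^2\Big/\int_{|A|=m}\bar\alpha.
\end{equation*}
The denominator is at most $Ck^m$. Distinct Gaussian densities are linearly independent \cite{yakowitz}, so $\int_{|A|=m}|\Delta|\geqslant ck$ when $n=1$. Integrating out the other snapshots shows that the same bound holds for every $n$.

\emph{Item 2.} Let $\Sm$ be the sample covariance of a tuple of length $j$. Then $N_\R/N_\C=e^{n\Lambda_{\C,\R}(\Sm)}$, where
\begin{equation*}
\Lambda_{\C,\R}(\Sm)=\tfrac12\big[\Tr\big((\C^{-1}-\R^{-1})\Sm\big)+\log\det\C-\log\det\R\big].
\end{equation*}
This function is affine, and it equals $D(\Sm\|\C)-D(\Sm\|\R)$ for $\Sm\succ0$. By Cram\'er's theorem \cite[Corollary 6.1.6]{dembo}, under $N_\C$ the matrix $\Sm$ satisfies the large deviation principle with speed $n$. The good rate function is $D(\cdot\|\C)$, extended by $+\infty$ off the positive definite cone.

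By (\ref{eq:shapes}), for $\C\in\mathcal{E}_j$,
\begin{equation}
\label{eq:laplace}
\int\frac{k^2N_\C^2}{\bar\alpha}=e^{o(n)}\,\EE_\C\exp\Big(-n\max_{(l,\R)}\Big\{\frac{l-2}{\zeta}+\Lambda_{\C,\R}(\Sm)\Big\}\Big).
\end{equation}
The maximum is continuous in $\Sm$. It is at least $-1/\zeta$, because $(1,\C)$ is an explanation. By Varadhan's lemma \cite[Theorem 4.3.1]{dembo}, (\ref{eq:laplace}) equals $k^{-\gamma_\C+o(1)}$, where $\gamma_\C$ is the infimum over $\Sm$ in (\ref{eq:gamma}). Since $\Delta^2\leqslant Ck^2\sum_{\C\in\mathcal{E}_j}N_\C^2$, we obtain $\Xi\leqslant k^{-\gamma(\zeta)+o(1)}$.

For the reverse bound we must exclude cancellation in $\Delta$. Fix $\varepsilon>0$, and choose $j,\C,\Sm_0$ at which the objective in (\ref{eq:gamma}) is below $\gamma(\zeta)+\varepsilon$. The functions $\Lambda_{\C',\C''}$ with $\C'\neq\C''$ are not constant. So, after a small perturbation of $\Sm_0$, the numbers $D(\Sm_0\|\C')$ for $\C'\in\mathcal{E}_j$ are distinct. Replace $\C$ by their minimizer, which does not increase the objective.

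On a small neighborhood of $\Sm_0$, all the other densities in $\Delta$ are exponentially smaller than $N_\C$. Hence $|\Delta|\geqslant ckN_\C$ there for large $n$. Restrict (\ref{eq:laplace}) to this neighborhood and apply the large deviation lower bound. This gives $\Xi\geqslant k^{-\gamma(\zeta)-2\varepsilon}$ for large $k$.
\end{proof}

\section{Parameter Estimation and Consistency}
\label{app:est}

\begin{lemma}
\label{lem:cov}
For each $1\leqslant r\leqslant d$,
\begin{equation*}
\sum_{\text{candidates }\ii,\ii'}\big|\Cov(\widetilde T_\ii,\widetilde T_{\ii'})\big|\leqslant\frac Cn|W|k^r,\qquad\sum_{\text{stars }\ii,\ii'}\big|\Cov(\widetilde T_\ii,\widetilde T_{\ii'})\big|\leqslant\frac Cn|W|.
\end{equation*}
\end{lemma}
\begin{proof}
Averaging over the batches gives the factor $C/n$. It remains to treat one batch and one pair of monomials. Suppose that their $e$-th factors involve the positions $a\neq b$ of $\ii$ and $a'\neq b'$ of $\ii'$. Write $\Sg_{ab}$ for the covariance of the indices in positions $a$ and $b$, and similarly for primed positions. By Isserlis' formula, the expected product of the two monomials is
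\begin{equation*}
\prod_{e=1}^{2r}\big(\Sg_{ab}\Sg_{a'b'}+\Sg_{aa'}\Sg_{bb'}+\Sg_{ab'}\Sg_{ba'}\big).
\end{equation*}
Subtracting the product of the means removes the term that takes the first summand for every $e$.

Each remaining term is a product of entries of $\Sg$ over the edges of a multigraph on the $2r+2$ positions. This multigraph has no loops and no isolated positions, so it has at most $r+1$ components. At least one component contains both a primed and an unprimed position. Fix such a component, and call it the main one.

Given one index in a component, the sum of the absolute products over its other indices is at most $C$. To see this, bound the entries outside a spanning tree by $\lambda$, and sum over the tree using (\ref{eq:spectral}). Once the indices of the main component are fixed, each of the two tuples is confined to a square of $5\times5$ cells. So every other component contributes at most $Ck$. The first index of the main component has at most $9|W|$ values. The total is at most $C|W|k^r$.

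For stars, keep one entry of $\Sg$ joining the two tuples and bound the others by $\lambda$. There are at most $C|W|$ stars, and each vertex belongs to at most $C$ of them. So (\ref{eq:spectral}) bounds the sum by $C|W|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Write $G_\ii=G(\widehat\Sg_\ii)$. The function $G$ is bounded. Moreover, $|G(\C')-G(\C)|\leqslant C\|\C'-\C\|$ for $\C\in\mathcal{S}_r$ and every symmetric $\C'$. This follows from the formula for $G$ when $\|\C'-\C\|\leqslant\omega$, and from boundedness otherwise. Lemma \ref{lem:star} and Bernstein's inequality for the entries of $\widehat\Sg$ therefore give
\begin{equation}
\label{eq:screen}
\EE|G_\ii-G(\Sg_\ii)|\leqslant Cn^{-1/2}\ \text{ for stars},\qquad\PP[G_\ii\neq0]\leqslant Ce^{-cn}\ \text{ for other candidates}.
\end{equation}
Also by Lemma \ref{lem:star}, $G(\Sg_\ii)=0$ unless $\ii$ is a star, and $|W|\nu_W(h)=\sum_r\sum_\ii G(\Sg_\ii)T(\Sg_\ii)$. Hence $|W|(\hat\nu_W(h)-\nu_W(h))$ is the sum over $r$ of
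\begin{equation*}
\sum_\ii\big(G_\ii-G(\Sg_\ii)\big)T(\Sg_\ii)+\sum_\ii G_\ii\big(\widetilde T_\ii-T(\Sg_\ii)\big).
\end{equation*}
By (\ref{eq:Tsum}) and (\ref{eq:screen}), the first sum has expected modulus at most $C|W|n^{-1/2}$. By independence of the two parts of the sample, the second sum has second moment
\begin{equation*}
\sum_{\ii,\ii'}\EE[G_\ii G_{\ii'}]\Cov(\widetilde T_\ii,\widetilde T_{\ii'})\leqslant\frac Cn|W|\big(1+e^{-cn}k^d\big).
\end{equation*}
Here we used Lemma \ref{lem:cov} and the fact that $\EE|G_\ii G_{\ii'}|\leqslant Ce^{-cn}$ unless both tuples are stars. Take the square root and divide by $|W|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:est}]
Choose a finite set of test functions that approximates every test function within $\varepsilon/(4d)$ uniformly on $[-1,1]$. Let $n\geqslant C(1+\log_+(k^d/p))$ with $C$ large. By Lemma \ref{lem:est}, Markov's inequality and the union bound, with probability at least $3/4$ all the corresponding estimates have error less than $\varepsilon/4$.

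Return a nonnegative measure on $[-1,1]$, of mass at most $d$, that matches all these estimates within $\varepsilon/4$. On the above event such a measure exists, since $\nu_V$ is one. Its distance from $\nu_V$ is at most $\varepsilon/2+2d\cdot\varepsilon/(4d)=\varepsilon$.
\end{proof}

Call a block \emph{pure} if it lies inside $\mathcal{F}$ or inside its complement.

\begin{lemma}
\label{lem:fit}
Suppose that, for every $t$, any $t$ given pure blocks are all mislabeled with probability at most $2^{-8t}$. Then the output of Step 2 has risk at most $Cb/\ell$.
\end{lemma}
\begin{proof}
The boundary of a convex polyomino has the same length as that of its bounding rectangle. Hence the boundary of $\mathcal{F}$ has length at most $4\ell$, and at most $C_1M$ blocks are not pure. For the same reason, there are at most $e^{CM}$ convex polyominoes made of blocks, as each is bounded by a lattice path with at most $4M$ steps.

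Let $\mathcal{F}^*$ be the set of blocks that meet $\mathcal{F}$. Consecutive rows of $\mathcal{F}$ overlap, as do consecutive columns, so $\mathcal{F}^*$ is a convex polyomino.

Consider a competitor that differs from $\mathcal{F}^*$ in $t\geqslant4C_1M$ blocks. It can be returned only if at least $t/2$ of these blocks have labels that disagree with $\mathcal{F}^*$. At least $t/4$ of them are then pure and mislabeled. This has probability at most $2^t\,2^{-2t}=2^{-t}$. A union bound over the competitors shows that the output differs from $\mathcal{F}^*$ in $O(M)$ blocks on average. Each block has at most $4b^2$ cells, so the risk is $O(Mb^2/\ell^2)=O(b/\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:region}]
In both items, the upper bound is trivial if the value of $b$ chosen below exceeds $\ell$.

For item 1, let $b=\lceil e^{-cn}k^{(d-1)/2}\rceil$, with $c$ from Lemma \ref{lem:est}. A block has $|W|\geqslant b^2k\geqslant e^{-2cn}k^d$ vertices. So a pure block is mislabeled with probability at most $\beta=C/(\delta\sqrt n)$.

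The labels are dependent, and we use the following inequality \cite[Theorem 1]{chen}. Let $X_1,\dots,X_t$ be jointly Gaussian centered vectors whose joint covariance is dominated by $a$ times its block diagonal part. Then
\begin{equation*}
\EE\prod_if_i(X_i)\leqslant\prod_i\big(\EE f_i(X_i)^a\big)^{1/a}
\end{equation*}
for all measurable $f_i\geqslant0$. By (\ref{eq:spectral}), this applies with $a=2\lambda$ to the data on disjoint sets of vertices.

The label of a block depends only on that block and on the cells touching it. Color the blocks by their two coordinates modulo $3$, so that blocks of one color use disjoint data. Among any $t$ pure blocks, at least $t/9$ share a color. So all $t$ are mislabeled with probability at most $\beta^{t/(18\lambda)}$, which is at most $2^{-8t}$ for $n\geqslant n_0$. Lemma \ref{lem:fit} and $\ell^2=p/k$ give item 1.

For item 2, let $H$ be the Hellinger distance between the two laws of a cell. By Theorem \ref{th:cluster}, we have $H^2\asymp\Xi$, and $H\leqslant1/2$ when $\Xi\leqslant c$. Lemma \ref{lem:assouad} gives the lower bound. For the upper bound, take $b=\lceil4/H\rceil$. The likelihood ratio test mislabels a pure block with probability at most $(1-H^2/2)^{b^2}\leqslant e^{-8}$, independently over the blocks. Apply Lemma \ref{lem:fit}.
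\end{proof}

\begin{thebibliography}{99}

\bibitem{wang}
W.~Wang, M.~J. Wainwright, and K.~Ramchandran, ``Information-theoretic bounds on model selection for Gaussian Markov random fields,'' \emph{IEEE International Symposium on Information Theory}, 2010.

\bibitem{anandkumar}
A.~Anandkumar, V.~Y.~F. Tan, F.~Huang, and A.~S. Willsky, ``High-dimensional Gaussian graphical model selection: Walk summability and local separation criterion,'' \emph{Journal of Machine Learning Research}, vol.~13, 2012.

\bibitem{misra}
S.~Misra, M.~Vuffray, and A.~Y. Lokhov, ``Information theoretic optimal learning of Gaussian graphical models,'' \emph{Conference on Learning Theory}, 2020.

\bibitem{st}
I.~Soloveychik and V.~Tarokh, ``Region detection in Markov random fields: Gaussian case,'' \emph{arXiv:1802.03848}, 2018.

\bibitem{bai}
Z.~Bai and T.~Hsing, ``The broken sample problem,'' \emph{Probability Theory and Related Fields}, vol.~131, 2005.

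\bibitem{jiao}
S.~Jiao, Y.~Wu, and J.~Xu, ``The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions,'' \emph{arXiv:2503.14619}, 2025.

\bibitem{han}
Y.~Han and J.~Niles-Weed, ``Approximate independence of permutation mixtures,'' \emph{arXiv:2408.09341}, 2024.

\bibitem{daley}
D.~J. Daley and D.~Vere-Jones, \emph{An Introduction to the Theory of Point Processes}, vol.~I, 2nd ed. Springer, 2003.

\bibitem{st2}
I.~Soloveychik and V.~Tarokh, ``Stationary geometric graphical model selection,'' \emph{arXiv:1806.03571}, 2018.

\bibitem{arias}
E.~Arias-Castro, S.~Bubeck, G.~Lugosi, and N.~Verzelen, ``Detecting Markov random fields hidden in white noise,'' \emph{Bernoulli}, vol.~24, 2018.

\bibitem{dagan}
Y.~Dagan, C.~Daskalakis, N.~Dikkala, and A.~V. Kandiros, ``Learning Ising models from one or multiple samples,'' \emph{ACM Symposium on Theory of Computing}, 2021.

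\bibitem{neykov}
M.~Neykov, J.~Lu, and H.~Liu, ``Combinatorial inference for graphical models,'' \emph{The Annals of Statistics}, vol.~47, 2019.

\bibitem{das}
N.~Das and T.~Dickhaus, ``Estimation of the complexity of a network under a Gaussian graphical model,'' \emph{arXiv:2602.21969}, 2026.

\bibitem{fan}
J.~Fan, P.~Rigollet, and W.~Wang, ``Estimation of functionals of sparse covariance matrices,'' \emph{The Annals of Statistics}, vol.~43, 2015.

\bibitem{kong}
W.~Kong and G.~Valiant, ``Spectrum estimation from samples,'' \emph{The Annals of Statistics}, vol.~45, 2017.

\bibitem{valiant}
P.~Valiant, ``Testing symmetric properties of distributions,'' \emph{SIAM Journal on Computing}, vol.~40, 2011.

\bibitem{julesz}
B.~Julesz, E.~N. Gilbert, and J.~D. Victor, ``Visual discrimination of textures with identical third-order statistics,'' \emph{Biological Cybernetics}, vol.~31, 1978.

\bibitem{liese}
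F.~Liese, ``Eine informationstheoretische Bedingung f\"ur die \"Aquivalenz unbegrenzt teilbarer Punktprozesse,'' \emph{Mathematische Nachrichten}, vol.~70, 1975.

\bibitem{last}
G.~Last and M.~D. Penrose, ``Poisson process Fock space representation, chaos expansion and covariance inequalities,'' \emph{Probability Theory and Related Fields}, vol.~150, 2011.

\bibitem{korostelev}
A.~P. Korostelev and A.~B. Tsybakov, \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.

\bibitem{yakowitz}
S.~J. Yakowitz and J.~D. Spragins, ``On the identifiability of finite mixtures,'' \emph{The Annals of Mathematical Statistics}, vol.~39, 1968.

\bibitem{dembo}
A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{chen}
W.-K. Chen, N.~Dafnis, and G.~Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Advances in Mathematics}, vol.~280, 2015.

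\end{thebibliography}
\end{document}
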